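# Shape Constraints and Adaptive Allocation in Nested Simulation: Minimax Rates for the Density of a Conditional Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape constraints and adaptive allocation of inner-level replicates are both used to make nested simulation more efficient. We determine what they are worth when the target is the entire density of a conditional expectation. We assume that the density is bounded with bounded support, that the inner-level variances are bounded, and that only the responses are observed. The inner-level distributions are otherwise unknown and arbitrary, and no smoothness is assumed.

With an expected budget of $M$ replicates and no adaptation, the minimax mean integrated squared error has order $M^{-1/3}$ for both unimodal and log-concave densities. For unimodal densities, a second round of sampling lowers it to $M^{-2/5}$, and further rounds do not change the order. For log-concave densities, $r$ rounds give exactly the order $M^{-(2^r-1)/(2^{r+1}-1)}$, which reaches $M^{-1/2}$ after about $\log_2\log M$ rounds. If two modes are allowed, no adaptive procedure improves on $M^{-1/3}$. Across these classes, the two devices improve the exponent only in combination.

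**Additional Key Words and Phrases:** Deconvolution, unimodality, log-concavity, sequential design, rate of convergence

## 1 INTRODUCTION

A nested simulation draws scenarios at an outer level and evaluates each one by Monte Carlo at an inner level. In portfolio risk, a scenario $\omega$ describes the market up to a horizon, a replicate $Y$ is a discounted payoff simulated beyond the horizon, and the portfolio value is $X=\mathrm E[Y\mid\omega]$. The analyst wants the density $f$ of $X$. A budget of $M$ replicates has to pay both for seeing many scenarios and for evaluating them accurately.

Yang, Kent, Apley, Staum, and Ruppert [18] treated this as a deconvolution problem. They used a normal approximation to the inner-level error and an estimated variance function. In their experiments, constraints on the shape and support of $f$ gave substantial gains. They regarded adaptive allocation as useful mainly when a single threshold is of interest. Their work raises two questions. Can a shape constraint change the attainable rate of convergence? Can adaptive allocation help when all of $f$ is wanted?

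Earlier rates for the density rely on smoothness. Reference [14] obtained mean squared errors of order $M^{-4/7}$ and, after bias correction, $M^{-8/11}$. Reference [18] conjectured the latter rate for its own estimator. Shape-constrained estimation has been studied with direct observations [2, 10] and with measurement error [4], but there the precision of an observation is not a design choice.

The theory of allocation has concentrated on scalar targets. References [3, 8, 9] treat tail probabilities and related risk measures. The closest work is Reference [16], which compares adaptive and nonadaptive sampling for functionals such as the median under known normal errors. Reference [17] makes such a comparison for expected convex penalties. We know of no corresponding result for a whole density.

Our main contribution is to answer both questions, with matching upper and lower bounds for every number $r$ of sampling rounds. Table 1 summarizes the result, which is stated as Theorem 1.

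**Table 1.** Order of the minimax mean integrated squared error, for bounded densities on a bounded interval and bounded inner-level variances.

| Constraint on $f$ | $r=1$ (nonadaptive) | $r\ge2$ | Fully sequential |
|---|---|---|---|
| At most two modes* | $M^{-1/3}$ | $M^{-1/3}$ | $M^{-1/3}$ |
| Unimodal | $M^{-1/3}$ | $M^{-2/5}$ | $M^{-2/5}$ |
| Log-concave | $M^{-1/3}$ | $M^{-(2^r-1)/(2^{r+1}-1)}$ | $M^{-1/2}$ |

*In this row the upper bound has an extra factor $(\log M)^{1/3}$.

The upper bounds need neither normality nor a variance function. The lower bounds hold even when the errors are known to be standard normal. We also show that giving every scenario the same number of replicates is worse, by a power of $M$, than every entry in the last two rows.

Several ingredients are borrowed. We remove bias with the Poisson product estimator (see Reference [1]) and the single-term randomization of Reference [12], and we use Russian roulette and soft thresholding [7]. Sampling more heavily where a function is irregular is familiar from active regression [5, 13]. Similar round schedules occur in batched bandits [11]. The coupling behind our lower bounds is a localized form of the one in Reference [16].

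Section 2 develops the procedure and states the theorems. Section 3 discusses examples, and Section 4 concludes. The proofs are in the appendices.

## 2 MULTIROUND FRAMEWORK FOR NESTED SIMULATION

### 2.1 Casting Nested Simulation as a Sequential Design Problem

A *simulator* supplies i.i.d. scenarios. Given the scenarios, all replicates are independent, and those of one scenario are identically distributed. We assume
$$\operatorname{Var}[Y\mid\omega]\le1,\qquad \operatorname{supp}f\subset[-1,1],\qquad f\le B,\tag{1}$$
where $B\ge2$ is known. The error distribution may depend on $\omega$ in any way.

Let $\mathcal L\subset\mathcal U_1\subset\mathcal U_2$ consist of the densities satisfying (1) that are, respectively, log-concave, unimodal, and at most bimodal. A unimodal density is nondecreasing up to some point $x^*$ and nonincreasing after it. An at most bimodal density may go through this pattern twice. The modes are unknown. We use upper semicontinuous versions of all densities.

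An *$r$-round procedure* decides at the start of each round how many further replicates each scenario, old or new, will receive. It may use earlier responses and auxiliary randomness. As in Reference [18], it does not inspect $\omega$. The case $r=1$ covers all nonadaptive allocations, and $r=\infty$ permits any almost surely finite number of rounds. Define
$$R_r(\mathcal F,M)=\inf\ \sup\ \mathrm E\int(\hat f-f)^2 .$$
The supremum is over simulators satisfying (1) with $f\in\mathcal F$. The infimum is over $r$-round procedures whose *cost*, the expected total number of replicates, is at most $M$ for every such simulator. Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on $B$.

For a function $g$, a level $i\ge0$, and a point $x$, define the *local mean*
$$\langle g\rangle_{i,x}=2^i\int g\big(2^i(y-x)\big)f(y)\,dy .$$
Let $G_i=2^{-i}\mathbb Z$. Fix an orthonormal wavelet basis whose scaling function and wavelet $\psi$ are $C^2$ and supported in $[-K,K]$, with $K$ an integer and $\psi$ orthogonal to affine functions [6]. Put $c_j(x)=\langle\psi\rangle_{j,x}$. By Parseval's identity, estimates $\hat c_j(x)$ contribute
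$$\ell_j=2^{-j}\sum_{x\in G_j}\mathrm E\big(\hat c_j(x)-c_j(x)\big)^2$$
to the risk.

Also fix a smooth $\beta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. The local averages and increments of $f$ are
$$a_i(x)=\langle\beta\rangle_{i,x},\qquad \Delta_i(x)=a_i(x+2^{-i})-a_i(x).$$
Each increment is itself a local mean. Finally, set $K_1=2K+5$, $K_2=K_1+K+1$, and $L=2K_2$.

### 2.2 Estimating Local Means

The first lemma removes the over-dispersion bias exactly, using only a second moment.

**Lemma 1.** *Assume (1). Let $g$ be $C^2$ with compact support, and let $0<h\le1$. There are a random number $N$, independent of the scenario and its replicates, and statistics $Z(x)$, $x\in\mathbb R$, of $N$ replicates such that*
$$\mathrm EN\le Ch^{-2},\qquad \mathrm E[Z(x)\mid\omega]=g\Big(\frac{X-x}h\Big),\qquad \mathrm E[Z(x)^2\mid\omega]\le C_g\,e^{-|X-x|/h}.$$

When only a few locations matter, most scenarios can be discarded before this cost is paid. A *schedule* is a sequence of integers $0=i_0<i_1<\dots<i_r$. Put $w_l=(r-l+1)^2$. For a level $i\le i_r$, let $k$ be the first positive index with $i\le i_k$. Let $A_1,\dots,A_{k-1}$ be finite sets, where $A_l$ is needed only after round $l$. Write $\bar A_l$ for the set of points within $2L2^{-i_l}$ of $A_l$.

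Each scenario is given one uniform random number $U$ and is *screened* as follows.

1. In round $l<k$, an active scenario receives $w_l4^{i_l}$ new replicates, with average $\bar Y_l$. It stays active if
$$U\le q_l:=\big(1+4^{i_l}\operatorname{dist}(\bar Y_l,\bar A_l)^2\big)^{-1}.$$
2. In round $k$, an active scenario receives the replicates of Lemma 1 with $h=2^{-i}$. It reports $V(x)=2^iZ(x)/\min_{l<k}q_l$, where an empty minimum is one. A discarded scenario reports zero.

We split a pool of scenarios into three equal groups and take the median of the three averages of $V(x)$. An estimate has *accuracy* $\varepsilon$ if $\Pr(|\text{error}|\ge u)\le(\varepsilon/u)^4$ for all $u>0$. Its mean squared error is then at most $2\varepsilon^2$.

**Lemma 2.** *Assume (1), and let $0<\varepsilon\le1$. A pool of at most $C_g2^i\varepsilon^{-2}$ scenarios estimates $\langle g\rangle_{i,x}$ with accuracy $\varepsilon$ for each $x\in\bigcap_{l<k}\bar A_l$. Its cost is at most*
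$$C_g\,2^i\varepsilon^{-2}\sum_{l=1}^kw_l\,4^{\min(i,i_l)}p_{l-1},\qquad p_0=1,\quad p_l=|A_l|2^{-i_l}.\tag{2}$$

In particular, one round provides estimates at all $x$ for a cost of $C_g8^i\varepsilon^{-2}$.

### 2.3 Locating the Steep Parts of the Density

We run a separate search for each wavelet level $j\ge1$, all in parallel. Its inputs are numbers $0<\varepsilon\le s\le1$ and a schedule ending at $j$. It produces tested sets $T_i\subset G_i$ and retained sets $S_i\subset T_i$. Start with $T_0=G_0\cap[-L,L]$, and do the following for $i=0,\dots,j-1$.

1. Estimate $\Delta_i$ on $T_i$ with accuracy $\kappa s2^{(i-j)/4}$, where $\kappa$ is defined by $(4L+1)(2\kappa)^4=1/2$.
2. Retain the points with $|\hat\Delta_i|\ge s$. If $2^i\le1/s$, retain all of $T_i$.
3. Let $T_{i+1}$ consist of the points of $G_{i+1}$ within $L2^{-i}$ of $S_i$.

Finally, estimate $c_j$ on $T_j$ with accuracy $\varepsilon$, and set $\hat c_j=0$ elsewhere.

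Every estimation step uses a fresh pool, screened with $A_l=S_{i_l}$. All points tested after level $i_l$ lie in $\bar A_l$, so Lemma 2 applies conditionally on the pools of lower levels. Pools that finish in the same round are sampled simultaneously, since $V(x)$ can be computed afterward for any $x$.

A unimodal density can have a narrow spike whose rise and fall cancel in coarse increments. For $\mathcal U_1$, where we use only $r\le2$, we therefore add a *mode rule* with its own sets $T_i'$ and $S_i'$. Let $T_0'=T_0$ and
$$e_i=\sqrt s\,2^{i-j},\qquad d(i)=\min_{1\le k\le r}|i-i_k| .$$
Estimate $\Delta_i$ on $T_i'$ with accuracy $e_is^{1/4}2^{-d(i)/4}$, using a fresh pool screened with $A_l=S'_{i_l}$. Let $S_i'$ contain the rightmost point whose estimate is at least $e_i$ and the leftmost point whose estimate is at most $-e_i$, if these exist. Form $T_{i+1}'$ from $S_i'$ as in Step 3. Add $S_i'$ to $S_i$ before forming $T_{i+1}$.

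### 2.4 Rates of Convergence

Let $\gamma_r=(2^r-1)/(2^{r+1}-1)$ and $\gamma_\infty=1/2$.

**Theorem 1.** *Under the model of Section 2.1, there are constants $c$, $C$, and $M_0$, depending only on $B$, such that the following hold for all $M\ge M_0$ and all $r\in\{1,2,\dots,\infty\}$.*

*(i) For log-concave densities, $cM^{-\gamma_r}\le R_r(\mathcal L,M)\le CM^{-\gamma_r}$.*

*(ii) For unimodal densities, $cM^{-\alpha}\le R_r(\mathcal U_1,M)\le CM^{-\alpha}$, where $\alpha=1/3$ if $r=1$ and $\alpha=2/5$ if $r\ge2$.*

*(iii) For densities with at most two modes, $cM^{-1/3}\le R_r(\mathcal U_2,M)\le C(\log M/M)^{1/3}$.*

*The lower bounds remain true if $Y\mid\omega$ is known to be $N(X,1)$.*

The constants do not depend on $r$, and $\gamma_r=\frac12-(2^{r+2}-2)^{-1}$. Hence the order $M^{-1/2}$ is attainable over $\mathcal L$ if and only if $r\ge\log_2\log M-O(1)$.

A *uniform allocation* gives $m$ replicates to each of $n$ scenarios, with $n$ and $m$ fixed and $nm\le M$.

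**Theorem 2.** *Let $\delta>0$ and $Y\mid\omega\sim N(X,1)$. Under every uniform allocation, every estimator has worst-case mean integrated squared error at least $c_\delta M^{-2/7-\delta}$ over $\mathcal U_1$, and at least $c_\delta M^{-4/13-\delta}$ over $\mathcal L$.*

## 3 EXAMPLES AND DISCUSSION

This section explains the rates informally. Nothing in it is used in the proofs.

### 3.1 Examples with Uniform Allocation

Consider a density with a sharp edge and a gently varying body. The edge calls for a few precisely evaluated scenarios, whereas the body calls for many roughly evaluated ones. No single $m$ serves both purposes. Since $2/7$ and $4/13$ are below $1/3$, Theorem 2 shows that the resulting loss is a power of $M$. This applies to every estimator, including shape-constrained quadratic programming with the best choice of $m$.

These statements concern the worst case. The portfolio example of Reference [18], with a beta density and gamma errors, belongs to $\mathcal L$ when $B\ge35/16$. It is also smooth, and an estimator that exploits its smoothness may converge faster.

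### 3.2 Examples with Adaptive Allocation

A jump and a ramp of width $h$ differ by order $h$ in integrated squared error. Telling them apart takes about $1/h$ scenarios, so that one lands on the edge, and $h^{-2}$ replicates for that scenario. Without adaptation, the cost is $h^{-3}$.

With two rounds, each scenario can first receive $h^{-4/3}$ replicates. Only about $h^{-1/3}$ candidates then remain, and the total cost is $h^{-7/3}$. More rounds bring the cost down toward $h^{-2}$. These costs correspond to the exponents $1/3$, $3/7$, and $1/2$.

The saving requires that the edge can be found cheaply. A shape constraint ensures this, because every important fine feature leaves a trace at coarse levels. With two modes, a narrow bump beside a narrow dip leaves almost no trace, and every location has to be inspected at full precision.

## 4 CONCLUSIONS

Under assumption (1), adaptive allocation improves the minimax rate for the entire density when that density is unimodal or log-concave. One follow-up round yields the full gain under unimodality. Under log-concavity, every additional round improves the exponent. In both cases, knowing that the errors are standard normal would not improve the rate.

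The results concern squared error and a budget that holds in expectation. They do not cover unbounded densities, such as the one in the call center example of Reference [18]. We have not optimized the constants or tested the procedure numerically.

## APPENDIX

## A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1.** Condition on $\omega$, and put $v=\mathrm EY^2\le2$. For $N\sim\text{Poisson}(m)$, define
$$\Pi(\xi)=\prod_{t=1}^N(1+\mathrm i\xi Y_t/m).$$
The Poisson generating function gives
$$\mathrm E\,\Pi(\xi)=e^{\mathrm i\xi X},\qquad \mathrm E\,\Pi(\xi)\overline{\Pi(\xi')}=e^{\mathrm i(\xi-\xi')X+\xi\xi'v/m}.$$

Suppose that $H(y)=\int\eta(\xi)e^{\mathrm i\xi y}d\xi$ is real on $\mathbb R$, with $|\eta(\xi)|=O(e^{-\tau^2\xi^2/2})$. Take $m=4/\tau^2$ and $Z_H=\int\eta\,\Pi\,d\xi$. Since $v/m\le\tau^2/2$, Fubini's theorem applies and gives
$$\mathrm EZ_H=H(X),\qquad \mathrm EZ_H^2=\mathrm E\big|H\big(X+\sqrt{v/m}\,(\zeta_1+\mathrm i\zeta_2)\big)\big|^2,\tag{3}$$
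where $\zeta_1,\zeta_2$ are independent $N(0,1/2)$ variables. Indeed, both sides of the second identity equal
$$\iint\eta(\xi)\overline{\eta(\xi')}\,e^{\mathrm i(\xi-\xi')X+\xi\xi'v/m}\,d\xi\,d\xi' .$$

Let $\phi_t$ be the $N(0,t)$ density. By the heat equation, $g=\sum_{l\ge0}g_l$, where
$$g_0=g*\phi_1,\qquad g_l=-\frac12\int_{4^{-l}}^{4^{1-l}}g''*\phi_t\,dt\quad(l\ge1).$$
Because $|\phi_t(u+\mathrm iy)|=\phi_t(u)e^{y^2/(2t)}$,
$$|g_l(u+\mathrm iy)|\le C_g4^{-l}e^{-|u|}\exp(4^ly^2/2).$$
Apply (3) to $H=g_l((\cdot-x)/h)$ with $\tau=h2^{-l}$. This gives an unbiased estimate $Z_l(x)$ of $g_l((X-x)/h)$ that uses $4^{l+1}h^{-2}$ replicates on average. Its second moment satisfies
$$\mathrm EZ_l(x)^2\le C_g16^{-l}e^{-2|X-x|/h}\,\mathrm Ee^{2|\zeta_1|+\zeta_2^2/2}\le C_g16^{-l}e^{-|X-x|/h}.$$
Draw $l$ with probability $\pi_l=\frac78\,8^{-l}$, and report $Z(x)=Z_l(x)/\pi_l$. This is unbiased. The series for its cost and its second moment both converge like $\sum_l2^{-l}$. ∎

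**Proof of Lemma 2.** Regard all the $\bar Y_l$ and $Z$ as defined whether or not they are sampled. They are independent given $\omega$. A scenario reaches round $k$ exactly when $U\le\min_lq_l$, so $\mathrm EV(x)=\langle g\rangle_{i,x}$.

For $x\in\bigcap_l\bar A_l$, we have $1/\min_lq_l\le1+\sum_l4^{i_l}(\bar Y_l-x)^2$. The conditional mean of this bound is at most
$$1+\sum_{l<k}\big(4^{i_l}(X-x)^2+w_l^{-1}\big)\le C\big(1+4^i(X-x)^2\big).$$
Lemma 1 and $f\le B$ now give $\mathrm EV(x)^2\le C_g2^i$. Choose the group size so that each group average has variance at most $\varepsilon^2/2$. The median errs by $u$ or more only if two averages do. This has probability at most $3(\varepsilon^2/2u^2)^2\le(\varepsilon/u)^4$.

For the cost, note that $q_l\le C\sum_{a\in A_l}(1+4^{i_l}(\bar Y_l-a)^2)^{-1}$. Using $1+u'^2\le2(1+u^2)(1+(u-u')^2)$, we obtain
$$\mathrm E[q_l\mid\omega]\le C\sum_{a\in A_l}\big(1+4^{i_l}(X-a)^2\big)^{-1}.$$
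A scenario therefore survives round $l$ with probability at most $Cp_l$. This proves (2). ∎

## B UPPER BOUNDS IN THEOREM 1

Let $o_i(x)$ be the oscillation of $f$ on $[x-K2^{-i},x+K2^{-i}]$. Every $f\in\mathcal U_2$ has total variation at most $4B$, so
$$|c_j(x)|\le Co_j(x),\qquad \sum_{x\in G_j}o_j(x)\le C,\qquad \sum_{x\in G_i}|\Delta_i(x)|\le C.\tag{4}$$

In all cases we discard the levels above some $J$. By (4), this adds at most $C2^{-J}$ to the risk. Only boundedly many scaling and level-zero coefficients can be nonzero. We estimate them in one round with accuracy $2^{-J/2}$, which adds $C2^{-J}$ to the risk and $C2^J$ to the cost. It remains to treat $1\le j\le J$.

Define
$$D_i(x)=\max\{|\Delta_i(z)|:z\in G_i,\ |z-x|\le K_12^{-i}\}.$$
The next lemma gives the consequences of the shape constraints. It is proved in Section B.5.

**Lemma 3.** *Let $f\in\mathcal U_1$ have mode $x^*$, and put $h=2^{-i}$.*

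*(a) For each $x$, some constant $a$ satisfies $\int_{|y-x|\le(2K+1)h}|f(y)-a|\,dy\le ChD_i(x)$.*

*(b) If $|x-x^*|>(K+1)h$, then $o_i(x)\le CD_i(x)$.*

*(c) If $f\in\mathcal L$, then $o_i(x)\le C(D_i(x)+h)$ for all $x$.*

*(d) If $f\in\mathcal L$ and $0<t\le B$, then $\sum_{x\in G_j:\,o_j(x)\le t}|c_j(x)|\le Ct\log(2B/t)$.*

### B.1 Size and Reliability of the Search

By (4), at most $C/s$ points of $G_i$ have $|\Delta_i|>s/2$. If $2^i>1/s$, any other tested point passes Step 2 with conditional probability at most $(2\kappa)^4$. If $2^i\le1/s$, then $|T_i|\le C/s$, because $T_i\subset[-3L,3L]$. The mode rule adds at most two points, and $|T_{i+1}|\le(4L+1)|S_i|$. Thus $\mathrm E|S_{i+1}|\le C/s+\frac12\mathrm E|S_i|$, and
$$\mathrm E|S_i|\le C/s,\qquad \mathrm E|T_i|\le C/s.\tag{5}$$

Apart from the mode rule, the pools contain at most $C2^j\varepsilon^{-2}$ scenarios in total. By (2) and (5), their cost is at most
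$$C2^j\varepsilon^{-2}\Big(w_14^{i_1}+s^{-1}\sum_{k\ge2}w_k2^{2i_k-i_{k-1}}\Big).\tag{6}$$

Fix $x\in G_j$ with $c_j(x)\ne0$, so that $|x|\le K+1$. Call $x$ *tracked* at level $i$ if $S_i$ has a point within $K_22^{-i}$ of it. In that case, $T_{i+1}$ contains every point of $G_{i+1}$ within $K_22^{-i-1}$ of $x$. The corresponding statement for $T_0$ always holds. In particular, $x\in T_j$ if $x$ is tracked at level $j-1$.

Suppose that $D_i(x)\ge D\ge2s$, and fix a grid point attaining $D_i(x)$. Tracking can first fail at level $i$ only if this point is tested and its estimate errs by at least $D/2$. Hence
$$\Pr(\text{tracking first fails at level }i)\le C(s/D)^42^{i-j}.\tag{7}$$
Tracking cannot first fail at a level with $2^i\le1/s$.

### B.2 Log-concave Densities

Omit the mode rule, and soft-threshold the final estimates at $\tau\in(0,1]$.

Since $o_j(x)\le o_i(x)$, Lemma 3(c) gives $D_i(x)\ge c\,o_j(x)$ whenever $2^i>1/s$ and $o_j(x)$ exceeds a large multiple of $s$. Summing (7) over $i$ gives, for $c_j(x)\neq0$,
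$$\Pr(x\notin T_j)\le C\min\{1,(s/o_j(x))^4\}.$$
By (4) and Lemma 3(d), the points with $t/2<o_j(x)\le t$ have $\sum c_j(x)^2\le Ct^2\log(2B/t)$. Summing over $t=B,B/2,\dots$ shows that the missed coefficients have expected sum of squares at most $Cs^2\log(2B/s)$.

If an estimate of $c_j(x)$ has error $e$, its soft-thresholded version has error at most $\min(|c_j(x)|,2\tau)+(|e|-\tau)_+$. Accuracy $\varepsilon$ implies $\mathrm E(|e|-\tau)_+^2\le\varepsilon^4/\tau^2$. Separating the points according to whether $o_j(x)>\sqrt\tau$, and using (4) and Lemma 3(d), gives
$$\sum_x\min\big(c_j(x)^2,\tau^2\big)\le C\tau^{3/2}\log(2B/\tau).$$
Together with (5), these bounds yield
$$\ell_j\le C2^{-j}\Big(s^2\log\frac{2B}s+\tau^{3/2}\log\frac{2B}\tau+\frac{\varepsilon^4}{s\tau^2}\Big).$$
Put $d=J-j$, and take
$$s=2^{-0.52d},\qquad \tau=2^{-0.68d},\qquad \varepsilon=2^{-0.73d}.$$
Then $\ell_j\le C2^{-J}(d+1)2^{-0.02d}$, so the total risk is at most $C2^{-J}$.

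For finite $r$, let $b=(1-2^{-r})^{-1}$ and $y_k=bj(1-2^{-k})$. Thus $y_r=j$ and $2y_k-y_{k-1}=bj$. Use the schedule
$$i_k=\max\{0,\lfloor y_k\rfloor-(r-k)\},$$
omitting the initial rounds with $i_k=0$. The omission does not alter the remaining weights, which are counted from the last round. In each remaining round,
$$2i_k-i_{k-1}\le bj-(r-k)+2 .$$
Since $\sum_kw_k2^{k-r}\le C$ and $b\ge1$, the cost (6) is at most
$$C2^{(1+b)j+1.98d}\le C2^{(1+b)J-0.02d}.$$
As $1+b=1/\gamma_r$, the total cost is at most $C2^{J/\gamma_r}$, uniformly in $r$. The largest affordable $J$ gives the upper bound in (i). For $r=\infty$, use $\lceil\log_2\log M\rceil$ rounds.

### B.3 Unimodal Densities

Use the mode rule, take $\varepsilon=s$, and do not threshold. We first show that
$$\ell_j\le C2^{-j}s.\tag{8}$$

Let $\Omega$ be the event that, at every level $i$, all estimates in the mode rule have error below $e_i$. Since $|T_i'|\le C$ and $r\le2$,
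$$\Pr(\Omega^c)\le Cs\sum_i2^{-d(i)}\le Cs .$$
Let $i^*$ be the first level $i<j$ with $D_i(x^*)<2e_i$, and set $i^*=j$ if there is none.

We claim that on $\Omega$, the set $S_i'$ has a point within $K_12^{-i}$ of $x^*$ for every $i<i^*$. By induction, $T_i'$ contains a point $z$ attaining $D_i(x^*)$. Suppose that $\Delta_i(z)\ge2e_i$. The rightmost point $z'$ with estimate at least $e_i$ then satisfies $z'\ge z$ and $\Delta_i(z')>0$. By unimodality, the latter inequality forces $z'<x^*+2^{-i}$. If instead $\Delta_i(z)\le-2e_i$, the leftmost point with estimate at most $-e_i$ lies in $(x^*-2^{1-i},z]$. This proves the claim.

Call $x\in G_j$ *near the mode* at level $i$ if $|x-x^*|\le(K+1)2^{-i}$. If $i^*<j$, Lemma 3(a) and $\int\psi=0$ show that the points near the mode at level $i^*$ satisfy
$$\sum|c_j(x)|\le C2^{j-i^*}D_{i^*}(x^*)\le C\sqrt s .$$
Their sum of squares is therefore at most $Cs$.

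Consider any other $x$ with $c_j(x)\neq0$, and any level $i<j$. If $x$ is near the mode at level $i$, then $i<i^*$, and the claim shows that $x$ is tracked on $\Omega$. Otherwise, $D_i(x)\ge c|c_j(x)|$ by Lemma 3(b). From (7),
$$\Pr(\{x\notin T_j\}\cap\Omega)\le C\min\{1,(s/c_j(x))^4\}.$$
The expected sum of squares missed in this way is at most $Cs\sum_x|c_j(x)|\le Cs$. Coefficients missed on $\Omega^c$ contribute at most $Cs$ by (4). Estimation errors contribute at most $2s^2\mathrm E|T_j|\le Cs$. This proves (8).

The level-$i$ pool of the mode rule has at most $Cs^{-3/2}2^{2j-i+d(i)/2}$ scenarios. Sum (2) over $i$, using $d(i)\le|i-i_1|$ for the first round and $d(i)\le j-i$ for the second. The first round costs at most $Cs^{-3/2}2^{2j+i_1}$. The second, if present, costs at most $Cs^{-3/2}2^{3j-i_1}$. Adding (6), the cost of level $j$ is at most
$$\begin{cases}C8^js^{-2},&r=1,\\[2pt] C\big(2^{j+2i_1}s^{-2}+2^{2j+i_1}s^{-3/2}+2^{3j-i_1}s^{-3}\big),&r=2.\end{cases}\tag{9}$$

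*One round.* Take $s=2^{-5(J-j)/4}$. By (8) and (9), the total risk is at most $C2^{-J}$ and the total cost is at most $C8^J$. This gives the rate $M^{-1/3}$.

*Two rounds.* Let $J=2j_0$. For $j\le j_0$, skip the search and estimate every $c_j(x)$ with $|x|\le K+1$ in one round, with accuracy $2^{j-J}$. These levels have total risk at most $C2^{-J}$ and total cost at most $C2^{5j_0}$.

For $j_0<j\le J$, put $d=\min(j-j_0,J-j)$ and take
$$s=2^{j-J-d/20},\qquad i_1=j_0+\lfloor d/5\rfloor<j .$$
Then $\ell_j\le C2^{-J-d/20}$. The three terms in (9) are at most $C2^{5j_0}$ times $2^{-d/2}$, $2^{-9d/40}$, and $2^{-d/20}$, respectively. Each value of $d$ occurs at most twice. The total risk is thus at most $C2^{-J}$, at a cost of at most $C2^{5J/2}$. This proves the upper bounds in (ii).

### B.4 Densities with at Most Two Modes

Put $s_j=2^{-5(J-j)/4}$. Estimate each $c_j(x)$ with $|x|\le K+1$ by the median of $CJ$ independent one-round estimates of accuracy $s_j/2$. The total cost is at most $CJ8^J$.

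By Hoeffding's inequality and a union bound, all errors are below their $s_j$ except with probability $C2^{-J}$. When they are, soft thresholding at $s_j$ leaves a squared error at level $j$ of at most
$$2^{-j}\sum_x\min\big(c_j(x)^2,4s_j^2\big)\le C2^{-j}s_j .$$
Clip the final estimate to $[0,B]$ and set it to zero outside $[-1,1]$. Its risk is at most $C2^{-J}$, which proves the upper bound in (iii).

### B.5 Proof of Lemma 3

(a) Let $z_-$ and $z_+$ be the points of $G_i$ nearest to $x$ on the left and right among those at distance at least $(2K+4)h$. Put $a=\min\{a_i(z_-),a_i(z_+)\}$. Within $h$ of each of $z_-$ and $z_+$ there is a point where $f\ge a$. By unimodality, $f\ge a$ within $(2K+3)h$ of $x$.

The translates of $\beta$ sum to one, so
$$\int_{|y-x|\le(2K+1)h}|f-a|\le h\sum_{z\in G_i,\ |z-x|\le(2K+2)h}\big(a_i(z)-a\big).$$
Each term on the right is a sum of boundedly many increments, each at most $D_i(x)$ in absolute value.

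(b) The density is monotone within $(K+1)h$ of $x$. Hence $|f(y+(2K+1)h)-f(y)|\ge o_i(x)$ for all $y\in[x-(K+1)h,x-Kh]$. Integrate over these $y$ and apply (a).

(c) By (b), we may assume $|x-x^*|\le(K+1)h$. We may also assume $h\le1/(4B)$, since the assertion is otherwise trivial. At most half of the mass lies within $1/(4B)$ of $x^*$, so some more distant point $y_0$ has $f(y_0)\ge1/4$. By log-concavity,
$$f\big(x^*+\theta(y_0-x^*)\big)\ge f(x^*)(4B)^{-\theta},\qquad 0\le\theta\le1 .$$
Thus $f\ge f(x^*)-Ch$ on an interval of length $h$ adjacent to $x^*$. With $a$ as in the proof of (a), it follows that $o_i(x)\le f(x^*)-a\le C(D_i(x)+h)$.

(d) Split the windows $[x-K2^{-j},x+K2^{-j}]$ into $2K$ families of abutting windows. In each family, at most two windows contain $x^*$, and these contribute at most $Ct$ to the sum. By symmetry, it suffices to treat the windows of one family that lie to the left of $x^*$.

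Windows on which $f\le t$ have total oscillation at most $t$. Consider the heights $y=t,2t,4t,\dots$ not exceeding $B$. For each height, at most one window has values of $f$ strictly on both sides of it, and this window contributes at most $Ct$. Every remaining window belongs to a run of consecutive windows on which $y\le f\le2y$. It suffices to bound the contribution of each run by $Ct$.

Let $\lambda_k$ be the increase of $\log f$ over the $k$th window of a run. These numbers are nonincreasing and sum to at most $\log2$. If $k_0$ is the first window with oscillation at most $t$, then $\lambda_{k_0}\le t/y$.

For $k>k_0$, concavity puts $\log f$ within $\lambda_{k-1}-\lambda_k$ of its chord on window $k$. The exponential of the chord is within $2y\lambda_k^2$ of an affine function. Since $\psi$ annihilates affine functions, the coefficient of window $k$ is at most $Cy(\lambda_{k-1}-\lambda_k+\lambda_k^2)$ in absolute value. The sum over $k>k_0$ is at most $Cy\lambda_{k_0}\le Ct$. Window $k_0$ also contributes at most $Ct$. ∎

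## C LOWER BOUNDS IN THEOREM 1

Let $Y\mid\omega\sim N(X,1)$. We use two standard facts [15, Chapter 2].

- **Two-point bound.** If the data distributions under $f_0$ and $f_1$ are within $1/2$ in total variation, the worst-case risk is at least $c\|f_0-f_1\|_2^2$.
- **Fano and Varshamov–Gilbert bound.** Let densities $f_\theta$, $\theta\in\{0,1\}^D$, have squared $L_2$ distances equal to $\rho$ times the Hamming distances. There are absolute constants $D_0$ and $c_0$ such that, if $D\ge D_0$ and all Kullback–Leibler divergences between the data distributions are at most $c_0D$, then the worst-case risk is at least $c\rho D$.

To bound divergences, write the mean of scenario $\nu$ as $Q(U_\nu)$, where $Q$ is the quantile function and the $U_\nu$ are i.i.d. uniform. List the replicates in the order drawn. Let $n_\nu$ count those of scenario $\nu$ up to a stopping time, which may depend on the $U_\nu$. Revealing the $U_\nu$ can only increase the divergence, so the chain rule gives
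$$\mathrm{KL}(P_0,P_1)\le\frac12\,\mathrm E_0\sum_\nu n_\nu\big(Q_0(U_\nu)-Q_1(U_\nu)\big)^2.\tag{10}$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

### C.1 Densities with at Most Two Modes

Let $f_0$ be uniform on $[0,1]$, and divide this interval into cells of length $h=1/\lceil M^{1/3}\rceil$. Obtain $f_l\in\mathcal U_2$ by adding $1/2$ on the first half of cell $l$ and subtracting $1/2$ on its second half.

The quantile functions of $f_0$ and $f_l$ differ only on that cell, and there by at most $h$. Summing (10) over the cells gives $\sum_l\mathrm{KL}(P_0,P_l)\le Mh^2/2$. Some $l$ therefore has divergence at most $Mh^3/2\le1/2$. Since $\|f_l-f_0\|_2^2=h/4$, the two-point bound proves the lower bound in (iii).

### C.2 Unimodal Densities

On $[0,1]$, let $f_*(x)=(17-6x-6x^2)/12$. This is a density with $f_*\ge5/12$, $f_*'\le-1/2$, and $f_*''=-1$. Fix a small nonzero smooth $g$, compactly supported in $(0,1)$, with integral zero. For $h=1/D$, define
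$$f_\theta(x)=f_*(x)+h^k\sum_{l=0}^{D-1}\theta_l\,g(x/h-l).\tag{11}$$
These densities lie between $1/3$ and $2$ on $[0,1]$. They are decreasing there if $k=1$, and concave there if $k=2$. In both cases $\rho=ch^{2k+1}$.

Take $k=1$. The distribution functions differ by at most $Ch^2$, and hence so do the quantile functions. By (10), all divergences are at most $CMh^4$. Choosing $D=\lceil C'M^{1/5}\rceil$ with $C'$ large gives $R_\infty(\mathcal U_1,M)\ge cM^{-2/5}$.

The lower bound for $r=1$ follows from the next section, because $\mathcal L\subset\mathcal U_1$ and $\gamma_1=1/3$.

### C.3 Log-concave Densities

Let $f_0$ be uniform on $[0,1]$. Let $f_1$ equal $(x+h)/(2h)$ on $[-h,h]$ and one on $[h,1]$. Both belong to $\mathcal L$, and $\|f_0-f_1\|_2^2=h/6$. Their quantile functions differ by at most $h$, and only when $U_\nu\le h$. Call such a scenario an *edge scenario*.

For $r=\infty$, take $h=M^{-1/2}$ and apply (10) and the two-point bound. For finite $r$, we bound the number of replicates that a procedure can direct to edge scenarios. Work under $P_0$, and assume $Mh\ge1$.

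Suppose a scenario has received $n$ replicates with sum $S$. The allocation depends only on observed data, so the posterior density of its mean is proportional to $e^{Sx-nx^2/2}$ on $[0,1]$. Put $H=1+\sqrt n+|S|$. The exponent lies in $[-3/2,1]$ on $[0,1/H]$. The posterior probability $\pi$ of being an edge scenario is therefore at most $e^{5/2}hH$.

For an actual edge scenario, let $W=S-nX$ be its accumulated noise. If $n\le h^{-2}$, then $|S|\le|W|+\sqrt n$. Otherwise, $h\sqrt n>1$. In either case,
$$\pi\le25h\big(1+\sqrt n+|W|\big).\tag{12}$$

Let $N_k$ count the replicates given to edge scenarios through round $k$. Define
$$\lambda_k=14(r-k+1)^2,\qquad t_0=1,\qquad t_k=75\lambda_k^2Mh\sqrt{t_{k-1}}.$$
We claim that
$$P_0(N_{k-1}\le t_{k-1},\ N_k>t_k)\le\lambda_k^{-2}+\lambda_k^{-1}.\tag{13}$$

Given all scenario means, each replicate of an edge scenario increases $\sum_{\text{edge}}W_\nu^2$ by one in conditional expectation. Stop this process at the end of round $k-1$, or earlier if $\lfloor t_{k-1}\rfloor$ such replicates have been drawn. By optional stopping and Markov's inequality, the probability that $N_{k-1}\le t_{k-1}$ and some edge scenario has $|W_\nu|>\lambda_k\sqrt{t_{k-1}}$ is at most $\lambda_k^{-2}$.

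On the rest of the event $\{N_{k-1}\le t_{k-1}\}$, inequality (12) shows that every edge scenario begins round $k$ with
$$\pi_\nu\le75\lambda_kh\sqrt{t_{k-1}}.\tag{14}$$
Both condition (14) and each scenario's cumulative number of replicates through round $k$ are determined when that round begins. Conditioning on the history at that time shows that edge scenarios satisfying (14) receive, through round $k$, at most $75\lambda_kMh\sqrt{t_{k-1}}=t_k/\lambda_k$ replicates in expectation. Markov's inequality now proves (13).

Summing (13) over $k$ gives $P_0(N_r>t_r)\le1/4$. Moreover,
$$t_r=\prod_{k=1}^r\big(75\lambda_k^2Mh\big)^{2^{k-r}}\le C(Mh)^{2-2^{1-r}},$$
with $C$ independent of $r$. Take $h=cM^{-\gamma_r}$ with $c$ small. Then $h^2t_r\le1/4$, and $Mh\ge1$ for all $M\ge M_0$.

Halt the experiment just before it would exceed $t_r$ replicates on edge scenarios. By (10), the halted experiments have divergence at most $1/8$, and so total variation distance at most $1/4$. For any event $A$ of the original data,
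$$P_1(A)\ge P_1(A,\text{ not halted})\ge P_0(A,\text{ not halted})-\tfrac14\ge P_0(A)-\tfrac12 .$$
The two-point bound gives $R_r(\mathcal L,M)\ge cM^{-\gamma_r}$. This completes the proof of Theorem 1. ∎

## D PROOF OF THEOREM 2

Let $R$ be the worst-case risk. Take $k=1$ for $\mathcal U_1$ and $k=2$ for $\mathcal L$. The data can be generated from $X_1,\dots,X_n$, so divergences within the family (11) are at most $Cnh^{2k}$. With $D=\lceil C'n^{1/(2k+1)}\rceil$ and $C'$ large, the Fano bound gives
$$R\ge cn^{-2k/(2k+1)}.\tag{15}$$

Next fix an integer $q\ge1$. Let $f_2$ equal $1-((2h-x)/(3h))^2$ on $[-h,2h]$ and one on $[2h,1]$. Let $f_3=f_2+g^{(q)}(\cdot/h)$, where $g$ is nonzero, smooth, and compactly supported in $(0,1)$. If $g$ is small enough, both densities belong to $\mathcal L$ for all $h<1/2$. Their squared $L_2$ distance is $c_qh$.

The inner-level averages are sufficient statistics. Moving the $q$ derivatives onto the normal kernel gives
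$$\|(f_3-f_2)*\phi_{1/m}\|_1\le C_q(h\sqrt m)^q .$$
For $h=c_qm^{-1/2}M^{-1/q}$ with $c_q$ small, the distributions of the $n\le M$ averages are thus within $1/2$ in total variation. The two-point bound gives
$$R\ge c_qm^{-1/2}M^{-1/q}.\tag{16}$$

Combining (15), (16), and $nm\le M$ yields
$$R^{\,2+(2k+1)/(2k)}\ge c_qM^{-1-2/q}.$$
The exponent on the left is $7/2$ for $k=1$ and $13/4$ for $k=2$. Taking $q$ large proves the theorem. ∎
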